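\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The sharp Chebyshev inequality for sums of\\ independent Bernoulli random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\ Guo, Hu and Wang proved that a binomial random variable with $n\geq 2$ trials and an integer mean lies within one standard deviation of its mean with probability at least $((n-1)/n)^{n-1}$. We allow an arbitrary mean, unequal success probabilities and any number $t\geq 1$ of standard deviations. For every $n$ and every $t\geq1$, we find in closed form the infimum of $P(|X-E[X]|\leq t\sqrt{{\rm Var}(X)})$ over all sums $X$ of $n$ independent Bernoulli random variables. For $t=1$ it equals $(n/(n+1))^n$ if $n\leq 3$, equals $3/8$ if $4\leq n\leq 13$, and is an explicit number tending to $1/e$ if $n\geq 14$. Thus $1/e$ is the best Tomaszewski-type constant for unweighted Bernoulli sums. For $t=1$ and binomial laws with an arbitrary success probability, the infimum is $(n/(n+1))^n$ for every $n$.

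\section{Introduction and main results}

Write $B(n,p)$ for a binomial random variable with $n$ trials and success probability $p$. By {\it Chv\'{a}tal's theorem} (see Janson \cite{Ja21}, Barabesi et al.\ \cite{BPR} and Sun \cite{Su21}), for $n\geq2$ the integer nearest to $2n/3$ minimizes $P(B(n,m/n)\leq m)$ over $m=0,\ldots,n$. By {\it Tomaszewski's theorem}, proved by Keller and Klein \cite{KK22}, a weighted sum of independent symmetric signs is within one standard deviation of its mean with probability at least $1/2$.

For a random variable $X$ with mean $\mu$ and standard deviation $\sigma$, put
$$
f(X,t):=P(|X-\mu|\leq t\sigma).
$$
The quantity $f(X,1)$ has been studied for many infinitely divisible families (\cite{SHS}, \cite{ZHS}). Grechuk and Zabarankin \cite{GZ} recently obtained the sharp two-sided Chebyshev inequality for log-concave densities. In the binomial case, Guo, Hu and Wang \cite{GHW} used the Berry--Esseen inequality and numerical tables to show that
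\begin{equation}\label{GHW}
\min_{k=0,\ldots,n}f(B(n,k/n),1)=\left(\frac{n-1}{n}\right)^{n-1},\qquad n\geq 2.
\end{equation}

For trials with unequal success probabilities, Hoeffding \cite{Ho56} showed that an interval with integer endpoints containing the mean has the least probability when the trials are identically distributed. This does not settle the problem for $f(X,t)$, since equalizing the parameters increases $\sigma$. Sharp bounds are also known for single atoms: from above in terms of the variance (Baillon et al.\ \cite{BCV}), and from below at an integer mean in terms of that mean (Jakimiuk et al.\ \cite{JMNS}).

In this note we remove the three restrictions in (\ref{GHW}), namely the integer mean, the equal parameters and $t=1$. Let $\mathcal{B}_n$ be the family of sums of $n$ independent Bernoulli random variables with parameters $p_1,\ldots,p_n\in[0,1]$, and let
$$
C_n(t):=\inf_{X\in\mathcal{B}_n}f(X,t).
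$$
Since parameters may vanish, $C_n(t)$ is nonincreasing in $n$. One fair coin shows that $C_n(t)=0$ for $t<1$. So we assume throughout that $t\geq 1$, and we write $v:=1/t^2\in(0,1]$.

The answer involves three functions. In their definitions the summands are independent. First, let
$$
b_n(v):=P\left(B\Big(n,\frac1{nv+1}\Big)=1\right)=\frac1v\left(\frac{nv}{nv+1}\right)^n,
$$
which decreases in $n$. Second, for $0<v<1$ let $M=\lfloor 1/(1-v)\rfloor$ and
\begin{equation}\label{h}
\begin{gathered}
p=\frac{1}{M+1}\left(1+\sqrt{1-\frac{(M+1)v}{M}}\right),\qquad q=1-Mp,\\
h(v):=P(B(M,p)+B(1,q)=1)=(1-p)^{M-1}\left[M^2p^2+q(1-p)\right].
\end{gathered}
\end{equation}
This is the only choice of $q\leq p$ for which the sum has mean $1$ and variance $v$. Third, for $N\geq 4$ and $\frac{N-2}{N-1}<v\leq 1$ let
\begin{equation}\label{g}
\begin{gathered}
p=\frac1N\left(2-\sqrt{\frac{N(2-v)-4}{N-1}}\right),\qquad q=2-(N-1)p,\\
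\begin{aligned}
g_N(v)&:=P(B(N-1,p)+B(1,q)=2)\\
&\phantom{:}=(N-1)p(1-p)^{N-3}\Big[q(1-p)+\frac{N-2}{2}(1-q)p\Big].
\end{aligned}
\end{gathered}
\end{equation}
This is the only choice of $p\leq q$ for which the sum has mean $2$ and variance $v$, and $0<p\leq q<1$. Substitution gives $g_4(v)=\frac12-\frac{v^2}{8}$.

\begin{thm}\label{main}
For every $n\geq 1$ and $t\geq 1$, with $v=1/t^2$,
$$
C_n(t)=\begin{cases}
h(v),&\text{if } v\leq 1-\frac1n,\\[2pt]
b_n(v),&\text{if } v>1-\frac1n \text{ and } n\leq 3,\\[2pt]
\min\left\{b_n(v),\ \frac12-\frac{v^2}{8},\ g_n(v)\right\},&\text{if } v>1-\frac1n \text{ and } n\geq 4.
\end{cases}
$$
\end{thm}

For $v\leq 1/2$ we have $h(v)=1-v$, which is Chebyshev's bound. The main content of the theorem therefore lies in the range $1\leq t<\sqrt2$. The constant in (\ref{GHW}) equals $h(1-1/n)$, so it is the best constant for all Bernoulli sums, of any length, at $t=\sqrt{n/(n-1)}$. At $t=1$ the minimum in Theorem \ref{main} can be evaluated.

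\begin{thm}\label{one}
We have $C_1(1)=\frac12$, $C_2(1)=\frac49$, $C_3(1)=\frac{27}{64}$, and $C_n(1)=\frac38$ for $4\leq n\leq 13$. For $n\geq 14$,
\begin{equation}\label{Cn}
C_n(1)=\frac{3(2+\theta+3\theta^2)}{2(2+\theta)^2}\left(\frac{1+\theta+\theta^2}{2+\theta}\right)^{n-3},
\qquad \theta=\sqrt{\frac{n-4}{n-1}}.
\end{equation}
Consequently, every finite sum $X$ of independent Bernoulli random variables satisfies
$$
P\left(|X-E[X]|\leq\sqrt{{\rm Var}(X)}\right)\geq \frac1e,
$$
and the constant $1/e$ cannot be increased.
\end{thm}

These bounds apply to every law whose generating function is a polynomial with only real zeros, for example to the hypergeometric laws (see Pitman \cite{Pi97}). For the binomial family itself we obtain the following result.

\begin{thm}\label{bin}
If $n\geq 1$, $t\geq 1$ and $v=1/t^2>1-1/n$, then $\inf_{0\leq p\leq 1}f(B(n,p),t)=b_n(v)$. In particular, for every $n\geq1$,
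$$
\inf_{0\leq p\leq 1}P\left(|B(n,p)-np|\leq\sqrt{np(1-p)}\right)=\left(\frac{n}{n+1}\right)^n.
$$
\end{thm}

\section{Proofs}

Call $[\mu-t\sigma,\mu+t\sigma]$ the {\it window} of $X$. Subsection 2.1 collects some basic facts. Subsection 2.2 treats windows containing at least two integers, by means of a covariance identity. Subsection 2.3 treats windows containing exactly one integer, by a variational argument. The three theorems are deduced in Subsections 2.4, 2.5 and 2.6.

\subsection{Symmetry and other basic facts}

From now on, a {\it Bernoulli sum} is an integer plus a finite sum of independent Bernoulli random variables $\xi_i$. For $j\in\mathbb{Z}$, the translation $X\mapsto X+j$ and the reflection $X\mapsto j-X$ preserve this class, the number of summands and the value of $f(X,t)$. Reflection replaces each $p_i$ by $1-p_i$.

We use two classical results. {\it Newton's inequalities} \cite[Theorem 51]{HLP} imply that if a real polynomial $\sum_j c_jz^j$ has only real zeros, then $c_j^2\geq c_{j-1}c_{j+1}$ for all $j$, strictly when the right side is positive. In particular, this holds for the point probabilities of a Bernoulli sum. {\it Hoeffding's reduction} \cite[Corollary 2.1]{Ho56} states that, for any function $\varphi$, the minimum of $E[\varphi(X)]$ over all $X\in\mathcal{B}_n$ with a given mean is attained at some $X$ whose parameters in $(0,1)$ are all equal.

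Let $X$ be a Bernoulli sum and $W_i=X-\xi_i$. Conditioning on $W_i$ in $E[(\xi_i-p_i)\psi(X)]$ gives an identity familiar from Stein's method (cf.\ \cite{GR}): for every function $\psi$,
\begin{equation}\label{cov}
E[(X-\mu)\psi(X)]=\sum_i p_i(1-p_i)E[\psi(W_i+1)-\psi(W_i)].
\end{equation}
Also, if $j\leq\mu\leq j+1$ with $j\in\mathbb{Z}$, and $d\leq 1/2$ is the distance from $\mu$ to $\mathbb{Z}$, then
\begin{equation}\label{quad}
\sigma^2-d(1-d)=E[(X-j)(X-j-1)]\geq 2P(X\notin\{j,j+1\}).
\end{equation}
Hence $\sigma\geq d$, and the window contains every integer nearest to $\mu$.

The first inequality in the next lemma is Darroch's rule for the mode \cite{Da64}. Finer comparisons of atoms by Hoeffding's reduction, and the device of adding one more trial, can be found in Kleiner \cite{Kl}.

\begin{lem}\label{mode}
Let $W$ be a Bernoulli sum with mean $\nu$, and let $w_i=P(W=i)$. Let $j\in\mathbb{Z}$ and $0\leq\eta\leq 1$.

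{\rm (a)} If $\nu\geq j$, then $w_{j-1}\leq w_j$ and $w_{j-1}\leq 2w_{j+1}$.

{\rm (b)} If $\nu\geq j+\eta$, then $(1-\eta)w_{j-1}\leq(1-2\eta)w_j+\eta w_{j+1}$.

{\rm (c)} If $\nu\leq j+\eta$, then $(1-2\eta)w_{j+1}\leq(1-\eta)w_j$.
\end{lem}

\begin{proof}
Both inequalities in (a) are linear in the law of $W$. By Hoeffding's reduction and a translation, we may assume that $W=B(N,p)$ with $N\geq0$, $0<p<1$ and $Np\geq j$. If $j\leq 0$, then $w_{j-1}=0$. Otherwise $N>j\geq 1$ and $p/(1-p)\geq j/(N-j)$. So $w_j/w_{j-1}\geq 1$ and $w_{j+1}/w_j\geq j/(j+1)\geq 1/2$, which proves (a).

Add an independent trial to form $Y=W+B(1,1-\eta)$. Then $P(Y=i+1)=(1-\eta)w_i+\eta w_{i+1}$. In case (b), $E[Y]\geq j+1$, and (a) gives $P(Y=j)\leq P(Y=j+1)$. This is the claim. In case (c), (a) applied to $-Y$ gives $(1-\eta)w_{j+1}\leq P(Y=j+2)\leq P(Y=j+1)$, which is again the claim.
\end{proof}

\subsection{The case of at least two integers in the window}

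\begin{lem}\label{stein}
Let $X$ be a Bernoulli sum and $m$ an integer. Suppose that $m\geq 3$ and $|\mu-\frac{m+1}{2}|\leq\frac12$, or that $m=2$ and $\mu=\frac32$. Put $Q=P(1\leq X\leq m)$ and $r=\min\{\mu,m+1-\mu\}$. Then
$$
r^2(1-Q)\leq\tfrac32\,\sigma^2Q.
$$
\end{lem}

\begin{proof}
Take $\psi(x)=\min\{\max\{x,0\},m+1\}-\mu$ in (\ref{cov}). The product $(x-\mu)\psi(x)$ is nonnegative, and it is at least $r^2$ when $x\leq 0$ or $x\geq m+1$. Therefore
$$
r^2(1-Q)\leq\sum_i p_i(1-p_i)P(0\leq W_i\leq m).
$$
It suffices to show that $P(0\leq W_i\leq m)\leq\frac32Q$ for each $i$. Write $p=p_i$, $w_j=P(W_i=j)$ and $\nu=E[W_i]=\mu-p$. Since $Q=pw_0+w_1+\cdots+w_{m-1}+(1-p)w_m$, the required inequality is
\begin{equation}\label{star}
(2-3p)w_0+(3p-1)w_m\leq w_1+\cdots+w_{m-1}.
\end{equation}
The hypotheses and (\ref{star}) are invariant under $(W_i,p)\mapsto(m-W_i,1-p)$, so we may assume that $p\leq 1/2$. Then $\nu\geq\frac32-p\geq 1$, and $w_0\leq w_1$ by Lemma \ref{mode}(a).

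\smallskip
{\it Case 1}: $m\geq 3$ and $p\geq 1/3$. Here $\nu\leq\frac m2+\frac23\leq(m-1)+\frac13$, so $w_m\leq 2w_{m-1}$ by Lemma \ref{mode}(c). The left side of (\ref{star}) is at most $w_0+\frac12w_m\leq w_1+w_{m-1}$.

\smallskip
{\it Case 2}: $m\geq 3$ and $p<1/3$. Let $s=\max\{p,\frac16\}$. Lemma \ref{mode}(b) with $j=1$ and $\eta=\frac12-s$ gives
$$
(\tfrac12+s)w_0\leq 2sw_1+(\tfrac12-s)w_2\leq 2s(w_1+w_2).
$$
So it is enough that $(1+2s)/(4s)\geq 2-3p$. If $p\leq\frac16$, the left side equals $2$. If $p>\frac16$, the inequality reads $12p^2-6p+1\geq 0$, which always holds.

\smallskip
{\it Case 3}: $m=2$. Now $\nu=1+\eta$ with $\eta=\frac12-p$. Put $x=w_1-w_0\geq 0$ and $y=w_1-w_2$. Then (\ref{star}) becomes $(2-3p)x\geq(1-3p)y$, which is clear unless $(1-3p)y>0$.

If $p<\frac13$ and $y>0$, then Lemma \ref{mode}(b) gives $x\geq\frac{1-2p}{1+2p}\,y$. This suffices, because
$$
(2-3p)(1-2p)-(1-3p)(1+2p)=12p^2-6p+1>0.
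$$
If $p>\frac13$ and $y<0$, then Lemma \ref{mode}(c) gives $w_1/w_2\geq\frac{4p}{1+2p}$. Since $w_0\leq w_1^2/w_2$, we get $x\geq\frac{w_1}{w_2}|y|\geq\frac{4p}{1+2p}|y|$. This suffices, because
\[
4p(2-3p)-(3p-1)(1+2p)=(1-2p)(1+9p)\geq 0.\qedhere
\]
\end{proof}

\begin{pro}\label{many}
Suppose that the window of $X\in\mathcal{B}_n$ contains at least two integers. Then
\begin{equation}\label{wide}
f(X,t)\geq\min\left\{\frac12,\ \frac{2}{2+3v}\right\}.
\end{equation}
Moreover, $f(X,t)=1$ if $n=1$, $f(X,t)\geq 1/2$ if $n\leq 4$, and $f(X,t)>0.41$ if $n=5$.
\end{pro}

\begin{proof}
Translate $X$ so that the integers in the window are $1,\ldots,m$. Then $0<\mu-t\sigma\leq 1$ and $m\leq\mu+t\sigma<m+1$, so $|\mu-\frac{m+1}{2}|<\frac12$. Put $u=\max\{v,\frac23\}$. With $Q$ and $r$ as in Lemma \ref{stein}, we have $f(X,t)=Q$ and $\sigma^2\leq ur^2$. We must show that $Q\geq 1/(1+\frac32u)$. For $m\geq 3$ this follows at once from Lemma \ref{stein}.

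Let $m=2$. By reflection we may assume that $\mu=\frac32-\varepsilon$ with $0\leq\varepsilon<\frac12$. Add an independent trial to form $X'=X+B(1,\varepsilon)$, which has mean $\frac32$. Lemma \ref{mode}(a) gives $3P(X=0)\leq P(X=1)+4P(X=2)$. Hence
$$
Q':=P(1\leq X'\leq 2)=Q+\varepsilon\,[P(X=0)-P(X=2)]\leq\left(1+\frac{\varepsilon}{3}\right)Q.
$$
Since $\frac23\leq u\leq1$, we also have
$$
{\rm Var}(X')\leq u\left(\tfrac32-\varepsilon\right)^2+\varepsilon(1-\varepsilon)\leq\tfrac94u-(3u-1)\varepsilon,
$$
and Lemma \ref{stein} applied to $X'$ yields
$$
\frac1{Q'}\leq 1+\frac23{\rm Var}(X')\leq 1+\frac32u-\left(2u-\frac23\right)\varepsilon\leq\left(1+\frac32u\right)\left(1-\frac\varepsilon3\right).
$$
Thus $1/Q\leq(1+\frac32u)(1-\frac{\varepsilon^2}{9})$, and (\ref{wide}) follows.

Since $1<\mu<m$, the window contains integers $j,j+1$ with $j\leq\mu\leq j+1$. By (\ref{quad}),
$$
f(X,t)\geq 1-\tfrac12\left(\sigma^2-d(1-d)\right).
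$$
The right side equals $1$ if $n=1$. It is at least $\frac12$ if $n\leq 4$, because $\sigma^2\leq n/4$. If $n=5$, it exceeds $0.41$ whenever $d\geq 0.08$ or $\sigma\leq 1.08$. In the remaining case the window contains $k-1,k,k+1$, where $k$ is the integer nearest to $\mu$. Then $1-f(X,t)\leq\frac14E[(X-k)^2]\leq\frac14(\frac54+d^2)<\frac12$.
\end{proof}

\subsection{The case of exactly one integer in the window}

Call a pair $(X,k)$ with $k\in\mathbb{Z}$ {\it admissible} if
$$
|\mu-k|\leq\tfrac12\qquad\text{and}\qquad\sigma^2\leq v(1-|\mu-k|)^2.
$$
If $k$ is the only integer in the window, then $(X,k)$ is admissible and $f(X,t)=P(X=k)$. Define
$$
D_n:=\min\{P(X=k):\ X\in\mathcal{B}_n,\ (X,k)\text{ admissible}\}.
$$
The minimum exists by compactness, and $D_{n+1}\leq D_n$. The support of $X$ is an interval of integers containing $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$, so $D_n>0$. We begin with binomial pairs.

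\begin{lem}\label{binom}
Let $X=B(N,p)$ with $N\geq 1$, and let $(X,k)$ be admissible. Then one of the following holds:

{\rm (a)} $P(X=k)\geq b_m(v)$ for some $m\in\{1,N\}$ with $v\geq 1-1/m$;

{\rm (b)} $N=4$, $k=2$, $p=\frac12$ and $v=1$, so that $P(X=k)=\frac38=g_4(1)$.
\end{lem}

\begin{proof}
If $k=0$, then $\mu(1-\mu)\leq\sigma^2\leq v(1-\mu)^2$. Hence $P(X=0)\geq 1-\mu\geq 1/(1+v)=b_1(v)$. The case $k=N$ is symmetric.

Let $1\leq k\leq N-1$ and $l=N-k$. By reflection we may assume that $\mu=k-\delta$ with $0\leq\delta\leq\frac12$. Then
$$
v\geq\frac{(k-\delta)(l+\delta)}{N(1-\delta)^2}\geq\frac{kl}{N},
$$
and the second inequality is strict if $\delta>0$. If $k,l\geq 2$, this forces $k=l=2$, $\delta=0$ and $v=1$, which is (b). Otherwise $kl=N-1$, so $v\geq 1-1/N$.

If $k=1$, admissibility gives $1/(Nv+1)\leq p\leq 1/N$. Since $Np(1-p)^{N-1}$ increases on $[0,1/N]$, we get $P(X=1)\geq b_N(v)$.

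If $l=1$, let $X'=B(N,(1-\delta)/N)$. Its variance $(1-\delta)(k+\delta)/N$ is at most $(k-\delta)(1+\delta)/N=\sigma^2$, so $(X',1)$ is admissible. The inequality $\operatorname{artanh}\delta\geq k\operatorname{artanh}(\delta/k)$ and the previous case give
\[
P(X=k)=(1+\delta)\Big(\frac{k-\delta}{N}\Big)^k\geq(1-\delta)\Big(\frac{k+\delta}{N}\Big)^k=P(X'=1)\geq b_N(v).\qedhere
\]
\end{proof}

For fixed $k$, regard $F=P(X=k)$ as a function of $p_1,\ldots,p_n$. It is symmetric, and affine in each variable. Let $[z^k]$ denote the coefficient of $z^k$. The partial derivatives of $F$ with respect to distinct variables are
\begin{equation}\label{der}
F_{i_1\ldots i_s}=[z^k]\ (z-1)^s\prod_{i\notin\{i_1,\ldots,i_s\}}(1-p_i+p_iz).
\end{equation}

We shall use the following {\it cubic perturbation}: replace three parameters $p_i,p_j,p_l$ by the zeros of $(z-p_i)(z-p_j)(z-p_l)-\varepsilon$. Their first two elementary symmetric functions are unchanged, and the third increases by $\varepsilon$. So $\mu$ and $\sigma$ are unchanged, $F$ increases by $\varepsilon F_{ijl}$, and the sum of the cubes of the parameters increases by $3\varepsilon$. For small $|\varepsilon|$ the new parameters are real and lie in $[0,1]$ in each of these situations, where $0<a<b<1$:
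\begin{itemize}
\item the three parameters are distinct points of $(0,1)$, and $\varepsilon$ has either sign;
\item they are $(a,a,b)$, and $\varepsilon<0$;
\item they are $(a,b,b)$ or $(0,a,b)$, and $\varepsilon>0$.
\end{itemize}

Mattner \cite{Ma22} extended Hoeffding's reduction to several moments. His result shows that, for a given mean and variance, it is enough to consider translated sums of two binomials. The next lemma goes further for our problem: it determines the mean and the variance, and it shows that one of the two binomials is a single trial.

\begin{lem}\label{structure}
The minimum $D_n$ is attained at a pair $(X,k)$ of one of the following types:

{\rm (a)} all parameters in $(0,1)$ are equal;

{\rm (b)} $\mu=k$, $\sigma^2=v$, and the parameters in $(0,1)$ take exactly two values, one of which occurs only once.
\end{lem}

\begin{proof}
Among the minimizing pairs, choose one with the largest $\sum_i p_i^3$. Let $I=\{i:0<p_i<1\}$, and suppose that (a) fails.

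\smallskip
{\it Step 1}: $\mu=k$ and $\sigma^2=v$. Take any $i,j\in I$ with $p_i\neq p_j$, and fix the other parameters. With $w_s=P(X-\xi_i-\xi_j=s)$,
\begin{equation}\label{two}
F=w_k+(p_i+p_j)(w_{k-1}-w_k)+p_ip_j(w_{k-2}-2w_{k-1}+w_k).
\end{equation}
This function of $(p_i,p_j)$ is not constant. Otherwise $w_{k-2}=w_{k-1}=w_k=D_n>0$, contrary to Newton's inequalities.

Since $p_i\neq p_j$, we may use $(\mu,\sigma^2)$ as local coordinates in place of $(p_i,p_j)$. The difference $2p_ip_j-(\sigma^2+\mu^2)$ is an affine function of $\mu$. Hence
$$
F=\gamma_0+\gamma_1\mu+\gamma_2(\sigma^2+\mu^2),\qquad\gamma_2=\tfrac12F_{ij},\qquad(\gamma_1,\gamma_2)\neq(0,0).
$$
Decreasing $\sigma^2$ preserves admissibility, so $\gamma_2\leq 0$. Also $|\mu-k|<\frac12$. Indeed, if $|\mu-k|=\frac12$, then $\sigma^2\leq\frac14$, and by (\ref{quad}) $X$ takes only two values, although $|I|\geq 2$.

Suppose that $\mu\neq k$. Our point lies on a curve $\sigma^2=c(1-|\mu-k|)^2$ with $0<c\leq v$, and the nearby points of this curve are admissible. Along it, $F$ is locally a strictly concave function of $\mu$ if $\gamma_2<0$, and a nonconstant affine function if $\gamma_2=0$. Both contradict minimality, so $\mu=k$. If $\sigma^2<v$, a whole neighbourhood is admissible, and minimality gives $\gamma_1=\gamma_2=0$. Hence $\sigma^2=v$.

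\smallskip
{\it Step 2}: $F_{ij}<0$ whenever $i,j\in I$ and $p_i\neq p_j$. The gradients of $\mu$ and $\sigma^2$ with respect to $(p_l)_{l\in I}$ are linearly independent. By the Lagrange multiplier rule, there are $\alpha,\beta$ with $F_l=\alpha+\beta p_l$ for all $l\in I$. By (\ref{two}), $F_i-F_j=(p_j-p_i)F_{ij}$, so $F_{ij}=-\beta$. Step 1 gives $\beta\geq 0$. Taking for $\psi$ in (\ref{cov}) the indicator of $\{k\}$, we get
$$
\sum_{l\in I}p_l(1-p_l)F_l=(k-\mu)F=0.
$$
If $\beta=0$, this gives $\alpha=0$. Then $F_i=F_j=F_{ij}=0$, and (\ref{two}) is constant, which was excluded. So $\beta>0$.

\smallskip
{\it Step 3}: the values of the parameters. Suppose that three parameters in $(0,1)$ are distinct. The cubic perturbation is allowed with both signs, so the corresponding third derivative vanishes. A small $\varepsilon>0$ then gives a minimizer with a larger sum of cubes, a contradiction. Thus there are exactly two values $a<b$ in $(0,1)$.

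Suppose that both occur at least twice, say $p_1=p_3=a$ and $p_2=p_4=b$. The cubic perturbation gives $F_{123}\leq 0$ and $F_{124}\geq0$, and $F_{124}\neq 0$ by the choice of the minimizer. Since $F_{123}-F_{124}=(b-a)F_{1234}$, we have $F_{1234}<0$. Together with Step 2, this gives
\begin{equation}\label{ray}
F_{123}F_{124}-F_{12}F_{1234}<0.
\end{equation}
We now show that this Rayleigh difference (cf.\ Br\"and\'en \cite{Br07}) is nonnegative. Write $(z-1)^2\prod_{i\geq 5}(1-p_i+p_iz)=\sum_s c_sz^s$. By (\ref{der}),
$$
F_{12}=c_k+(p_3+p_4)(c_{k-1}-c_k)+p_3p_4(c_{k-2}-2c_{k-1}+c_k).
$$
So the left side of (\ref{ray}) equals
$$
(c_{k-1}-c_k)^2-c_k(c_{k-2}-2c_{k-1}+c_k)=c_{k-1}^2-c_{k-2}c_k.
$$
This is nonnegative by Newton's inequalities. The contradiction proves (b).
\end{proof}

\begin{pro}\label{single}
At least one of the following holds:

{\rm (A)} $D_n\geq b_m(v)$ for some $1\leq m\leq n$ with $v\geq 1-1/m$;

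{\rm (B)} $v<1-1/n$ and $D_n=h(v)$;

{\rm (C)} $n\geq 4$, $v>2/3$ and $D_n\geq g_4(v)$;

{\rm (D)} $n\geq 4$, $v>(n-2)/(n-1)$ and $D_n=g_n(v)$.
\end{pro}

\begin{proof}
If the minimizer in Lemma \ref{structure} is of type (a), then Lemma \ref{binom} gives (A) or (C). Otherwise, after a translation and possibly a reflection, we have a minimizer
$$
X=B(N-1,p)+B(1,q),\qquad 0<p<q<1,\quad 2\leq N\leq n,
$$
whose other $n-N$ parameters are zero. Its mean is $k\in\{1,\ldots,N-1\}$, and its variance is $v=k-q^2-(k-q)^2/(N-1)$. This expression decreases strictly in $q$ on $[k/N,1]$, and $k/N<q<1$. Therefore
\begin{equation}\label{range}
\frac{(k-1)(N-k)}{N-1}<v<\frac{k(N-k)}{N}.
\end{equation}
If $k-1\geq 2$ and $N-k\geq 2$, the left side is at least $1$, which is impossible. Three cases remain.

\smallskip
{\it Case 1}: $k=N-1$. By (\ref{range}), $\lfloor 1/(1-v)\rfloor=N-1$ and $v<1-1/n$. The variable $N-X$ is the one in (\ref{h}), so (B) holds.

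\smallskip
{\it Case 2}: $k=1$ and $N\geq 3$. By (\ref{der}), the third derivative of $F$ for a triple $(p,p,q)$ is
$$
(1-p)^{N-3}\left(3-\frac{(N-3)p}{1-p}\right).
$$
It is positive because $p<1/N$. The cubic perturbation with $\varepsilon<0$ decreases $F$, so this case does not occur.

\smallskip
{\it Case 3}: $k=2$ and $N\geq 4$. By (\ref{range}), $v>\frac{N-2}{N-1}\geq\frac23$, and $D_n=g_N(v)$. If $N=4$ we have (C), and if $N=n$ we have (D). Let $5\leq N<n$. We may then perturb a triple $(0,p,q)$ with $\varepsilon>0$, so its third derivative is nonnegative. By (\ref{der}), this means that
\begin{equation}\label{T}
T:=-3+3y-\frac{N-3}{2(N-2)}\,y^2\geq 0,\qquad\text{where } y=\frac{(N-2)p}{1-p}.
\end{equation}

Let $N=5$. Then $T=3(5p-5p^2-1)/(1-p)^2$, $v=-2+16p-20p^2$ and $g_5(v)=2p(1-p)^2(4-15p+20p^2)$. Expanding, we find
$$
g_5(v)-\left(\frac12-\frac{v^2}{8}\right)=4p^2(1-2p)(5p-5p^2-1).
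$$
This is nonnegative by (\ref{T}) and $p<2/5$. So (C) holds.

Let $N=6$. Then (\ref{T}) gives $y\geq 4-2\sqrt2$, so $p>0.226$. By (\ref{g}), $p\leq(2-\sqrt{2/5})/6<0.228$. Hence $v=-2+20p-30p^2>0.98$, and $g_4(v)<0.38$. On $[0.226,0.228]$ the function $5p(1-p)^3$ increases and $2-9p+15p^2$ decreases, so
$$
g_6(v)=5p(1-p)^3(2-9p+15p^2)>0.523\times 0.727>0.38.
$$
Again (C) holds.

Let $N\geq 7$. The parameter $p$ in (\ref{g}) increases with $v$, and hence so does $y$. At $v=1$, with $\theta=\sqrt{(N-4)/(N-1)}$, we have $N-1=3/(1-\theta^2)$ and
\begin{equation}\label{theta}
p=\frac{1-\theta^2}{2+\theta},\qquad 1-q=\frac{1-\theta}{2+\theta},\qquad y=\frac{2+\theta^2}{1+\theta+\theta^2}.
\end{equation}
Since $\theta^2\geq\frac12$, we have $\theta^2+8\theta>6$, which is equivalent to $y<\frac87$. So $y<\frac87$ for every $v$ under consideration. Then $T\leq-3+3y-\frac25y^2<0$, contrary to (\ref{T}).
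\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first compare the candidates in Proposition \ref{single}.

\begin{lem}\label{compare}
Let $\frac12\leq v<1$ and $M=\lfloor 1/(1-v)\rfloor$. Then $h(v)\leq\frac12$ and $h(v)\leq b_M(v)$. If $v>\frac23$, then also $h(v)\leq g_4(v)$.
\end{lem}

\begin{proof}
For $M\geq 2$ put $v_M=1-1/M$ and $a_M=(1-1/M)^{M-1}$. In (\ref{h}) we have $v=2Mp-M(M+1)p^2$. As $v$ runs from $v_M$ to $v_{M+1}$, the parameter $p$ decreases from $1/M$ to $1/(M+1)$, and $h$ runs from $a_M$ to $a_{M+1}$. So $h$ is continuous. Differentiating $h$ and $v$ with respect to $p$, we obtain on $(v_M,v_{M+1})$
$$
h'(v)=-\tfrac12(1-p)^{M-2}\big(2-(M+1)p\big)\leq-\tfrac12a_M.
$$
Thus $h\leq a_M\leq\frac12$ and $h'\leq-h/2$ there. Hence $H(v):=e^{v/2}h(v)$ is nonincreasing on $[\frac12,1)$.

Next, $b_M(v_M)=a_M=h(v_M)$, and on $[v_M,v_{M+1}]$
$$
(\log b_M)'(v)=\frac{M-1-Mv}{v(Mv+1)}\geq-\frac1{M^2-1}>-\frac12.
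$$
Therefore $h(v)\leq b_M(v)$.

Finally, let $G(v)=e^{v/2}(\frac12-\frac{v^2}{8})$ and $v_*=2\sqrt2-2>\frac34$. The function $G$ increases on $[\frac23,v_*]$ and decreases on $[v_*,1]$. Since $G(\frac23)=H(\frac23)$, we have $H\leq G$ on $[\frac23,v_*]$. For $v\geq v_*$, the inequality $\frac98<e^{1/8}$ gives
\[
H(v)\leq H(\tfrac34)=\tfrac{27}{64}e^{3/8}<\tfrac38e^{1/2}=G(1)\leq G(v).\qedhere
\]
\end{proof}

Denote by $R$ the right side of the formula in Theorem \ref{main}.

\smallskip
{\it The upper bound.} Suppose that $v>1-1/n$, and let $X=B(n,p)$ with $1/(nv+1)<p<1/n$. Then $t\sigma<\mu<1$, so the window lies in $(0,2)$ and $f(X,t)=P(X=1)$. Letting $p\downarrow 1/(nv+1)$, we get
\begin{equation}\label{upper}
C_n(t)\leq\inf_{0\leq p\leq1} f(B(n,p),t)\leq b_n(v).
\end{equation}

Now let $X\in\mathcal{B}_n$ have integer mean $k$ and variance $v$. At least two of its parameters lie in $(0,1)$. Move them slightly apart, keeping their sum fixed. The variance drops below $v$, so $k$ becomes the only integer in the window. By continuity, $C_n(t)\leq P(X=k)$. If $v\leq 1-1/n$, this applies to the sum in (\ref{h}), which has $\lceil 1/(1-v)\rceil\leq n$ nonzero parameters. If $v>1-1/n$ and $n\geq 4$, it applies to the sums in (\ref{g}) with $N=4$ and $N=n$. Hence $C_n(t)\leq R$ in all cases.

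\smallskip
{\it The lower bound.} For $n=1$, Proposition \ref{many} and Lemma \ref{binom} give $f(X,t)\geq b_1(v)=R$. For $n\geq 2$ and $v\leq\frac12$, Chebyshev's inequality gives $f(X,t)\geq 1-v=R$. So let $n\geq 2$, $v>\frac12$ and $X\in\mathcal{B}_n$. Then $R\leq\frac12$, by Lemma \ref{compare} and because $b_n(v)\leq b_2(v)=4v/(2v+1)^2\leq\frac12$.

Suppose that the window contains at least two integers. If $n\leq 4$ or $v\leq\frac23$, then $f(X,t)\geq\frac12\geq R$ by Proposition \ref{many}. Otherwise $R\leq g_4(v)$, by the definition of $R$ or by Lemma \ref{compare}. Since $(4-v^2)(2+3v)\leq(5-2v)(2+3v)<16$, Proposition \ref{many} gives
$$
R\leq\frac{4-v^2}{8}<\frac{2}{2+3v}\leq f(X,t).
$$

Suppose that the window contains exactly one integer. Then $f(X,t)\geq D_n$. If $v>1-1/n$, alternative (B) of Proposition \ref{single} is excluded, and each of the others gives $D_n\geq R$. If $v\leq 1-1/n$, we apply Proposition \ref{single} with $n+1$ in place of $n$. Now (D) is excluded, and in (A) we have $m\leq M$, so $b_m(v)\geq b_M(v)$. By Lemma \ref{compare}, each of (A), (B) and (C) gives $D_n\geq D_{n+1}\geq h(v)=R$. \qed

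\subsection{Proof of Theorem \ref{one}}

Here $v=1$, and we write $b_n=b_n(1)=(n/(n+1))^n$ and $g_n=g_n(1)$. Theorem \ref{main} gives the stated values for $n\leq 3$, and $C_n(1)=\min\{b_n,\frac38,g_n\}$ for $n\geq 4$. The identities (\ref{theta}) hold for all $N\geq4$. Substituting them into (\ref{g}) shows that $g_n$ is the right side of (\ref{Cn}). In particular,
\begin{align*}
g_{13}&>0.93425\times 0.91277^{10}>0.93425\times 0.40143>\tfrac38,\\
g_{14}&<0.9396\times 0.9198^{11}<0.9396\times 0.3987<\tfrac38.
\end{align*}
Also $b_{13}>0.38$. Thus $C_{13}(1)=\frac38\geq C_4(1)$, and monotonicity in $n$ gives $C_n(1)=\frac38$ for $4\leq n\leq 13$.

Let $n\geq 14$. Then $C_n(1)\leq C_{14}(1)\leq g_{14}<\frac38$, so it remains to show that $g_n<b_n$. With $p,q,y$ as in (\ref{theta}) for $N=n$,
$$
g_n=(n-1)p(1-p)^{n-2}\left[1-(1-q)\left(1-\frac y2\right)\right].
$$
The factor before the bracket is largest at $p=1/(n-1)$, where it equals $b_{n-2}$. We have seen that $y<\frac87$. Moreover, $1-q\geq(1-\theta^2)/6=1/(2(n-1))$. Finally,
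$$
\frac{d}{dx}\left[x\log\Big(1+\frac1x\Big)\right]=\log\Big(1+\frac1x\Big)-\frac1{x+1}\leq\frac1{2x(x+1)},
$$
and integration over $[n-2,n]$ gives $\log(b_{n-2}/b_n)\leq 1/((n-2)(n-1))$. Therefore
$$
\log\frac{g_n}{b_n}\leq\frac1{(n-2)(n-1)}-\frac3{14(n-1)}<0.
$$
This proves (\ref{Cn}).

As $n\to\infty$, we have $\theta\to 1$ and $np=2-\theta\to 1$. The first factor in (\ref{Cn}) tends to $1$, and the second is $(1-p)^{n-3}\to 1/e$. Since $C_n(1)$ is nonincreasing, $\inf_nC_n(1)=1/e$. \qed

\subsection{Proof of Theorem \ref{bin}}

The upper bound is (\ref{upper}). Let $X=B(n,p)$. Suppose first that the window contains exactly one integer. Case (b) of Lemma \ref{binom} cannot occur, since there the window is $[1,3]$. Hence $f(X,t)\geq b_n(v)$.

If the window contains at least two integers, we use Proposition \ref{many}. For $n=1$ we have $f(X,t)=1$. For $2\leq n\leq 4$ we have $b_n(v)\leq\frac12\leq f(X,t)$. For $n=5$,
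$$
b_5(v)\leq\max_{0\leq s\leq1}P(B(5,s)=1)=(4/5)^4<0.41<f(X,t).
$$
Let $n\geq 6$, so that $v>\frac23$. The function $(1+x/n)^n-x$ increases for $x\geq0$, and at $x=1$ it is at least $(7/6)^6-1>\frac32$. Taking $x=t^2$, we obtain
$$
b_n(v)=\frac{t^2}{(1+t^2/n)^n}<\frac{t^2}{t^2+3/2}=\frac2{2+3v}\leq f(X,t).
$$
This completes the proof. \qed

\begin{rem}
Proposition \ref{many} also gives (\ref{GHW}) without tables. The cases $k\in\{0,1,n-1,n\}$ are direct computations. For $2\leq k\leq n-2$, the variable $X=B(n,k/n)$ has $\sigma\geq 1$, so for $t=1$ its window contains $k-1,k,k+1$. By (\ref{wide}) and Chebyshev's inequality, $f(X,1)\geq\max\{\frac25,1-\frac n{16}\}$. This exceeds $((n-1)/n)^{n-1}$, which is below $\frac12$ for $n\geq 4$ and below $\frac25$ for $n\geq 7$.
\end{rem}

\end{document}
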